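# The Computational Cost of Complete Proof Rules for Probabilistic Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every almost-surely terminating program with bounded branching has a certificate made of a supermartingale and a variant. We determine what such certificates cost to evaluate for *fast* programs: those that, from every reachable state and under every scheduler, terminate in polynomial time with probability at least 1/2. Their expected running time may be infinite. We allow preconditions and take the supporting invariant as given.

Every fast program without nondeterminism has an exact certificate computed by polynomial-size circuits, which can be found by sampling. All such programs have polynomial-time certificates if and only if prBPP = prP. With demonic choice in place of probabilistic choice the corresponding condition is P = NP, and with both it is P = PSPACE. In the last case, unless the polynomial hierarchy collapses, no proof system checkable within that hierarchy has short proofs for all fast finite-state programs. The upper bounds come from a new completeness construction that uses three time scales at each state and tolerates estimation errors. It also yields a sound and complete rule for proving that a program is fast.

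## 1 Introduction

A probabilistic program may branch on random bits and on the choices of a demonic scheduler. It is *almost-surely terminating* (AST) if it halts with probability 1 whatever the scheduler does. The usual way to prove this is to exhibit a certificate: a few functions of the state that satisfy inequalities along single transitions.

Majumdar and Sathiyanarayana [19] proved that this method is complete for programs with bounded branching. Their certificate consists of a supermartingale and a variant. They also showed that the earlier rule of McIver et al. [20] is complete. Since a proof must be able to write its certificate down, they established that these functions are definable in arithmetic.

Definability is a weak guarantee. The variant in their completeness proof is the length of a shortest terminating run. This is NP-hard to compute for a program that draws a truth assignment and halts one step early if it satisfies a given formula. The supermartingale is an infinite sum of probabilities of reaching ever more distant sets. For a deterministic program, in contrast, one can evaluate a variant by running the program. *Does a probabilistic program that is cheap to run have a certificate that is cheap to evaluate?*

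In this paper we answer that question. Call a program *fast* if, from each reachable state and under each scheduler, it terminates with probability at least 1/2 in time polynomial in the length of that state. The table gives the exact condition under which all fast programs of each kind have efficient certificates. It holds for the rules of both [19] and [20]. Programs may have preconditions, and we do not count the cost of deciding the invariant.

| Choice allowed | Polynomial-time certificates | Polynomial-size circuits |
|---|---|---|
| none | always | always |
| probabilistic | iff prBPP = prP | **always** |
| demonic | iff P = NP | iff NP ⊆ P/poly |
| both | iff P = PSPACE | iff PSPACE ⊆ P/poly |

*Table 1. The cost of completeness.*

#### Qualitative Termination

There are two obstacles to the upper bounds. First, the supermartingale inequality must hold exactly at every state, while simulation gives only estimates. Second, a fast program can have extremely heavy tails. The two-dimensional random walker, with coordinates in unary, is fast, yet every positive moment of its running time is infinite.

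We replace the infinite sum of [19] by a minimum,
$$V(s)=\min_j\,(5/4)^j\,\bigl(2-f_j(s)\bigr).$$
Here $j$ ranges over the scales large enough to contain $s$, and $f_j$ estimates a discounted probability of terminating within scale $j$. Only three values of $j$ can attain the minimum. The discount gives the minimizing term enough slack to absorb the estimation error.

For the lower bounds, we build programs in which every variant must reveal the answer to a hard question. With both kinds of choice, the scheduler plays the prover of an interactive proof.

#### Quantitative Termination

The same estimates give stochastic invariants that certify, up to a chosen error, the termination probability accumulated within a given time. Table 1 also describes the cost of these certificates. This result needs neither fastness nor preconditions.

#### Other Related Work

The construction in [19] adapts that of Mertens, Samuel-Cahn and Zamir [21]. Completeness has since been extended to ω-regular properties of countable Markov chains [1] and to Markov processes on general state spaces [17]. Kordabad et al. [16] show that polynomial templates lose completeness, and learning-based tools search richer classes such as neural networks [2]. As far as we know, no earlier completeness theorem for AST bounds the circuit size of the certificate by a polynomial in the running time.

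Several of our ingredients are known. Discounted reachability probabilities serve as certificates in [27, 29]. Supermartingales whose decrease depends on their value appear in [15]. Pasting superharmonic functions by taking minima is classical in potential theory. Fixing one sample for all inputs is Adleman's argument [3], which Ng and Jordan [22] use for policy evaluation.

The link between supermartingales and derandomization goes back to pessimistic estimators [23], and Goldreich [12] studies the derandomization of search under prBPP = prP. Closest to our PSPACE bound is the work of Allender et al. [4], who use interactive proofs to show that *value functions* of factored Markov decision processes are hard to approximate by circuits. A termination certificate need not approximate any value function, so our bound has to cover every valid certificate.

*Contributions.*

1. We give a local, error-tolerant completeness construction. For fast programs without nondeterminism it yields exact certificates of polynomial size. A version holds for real variables and continuous sampling.
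2. We give a sound and complete proof rule for fast termination.
3. We prove the equivalences in Table 1, and show that the obstacle in its last row affects every proof system checkable in the polynomial hierarchy.

## 2 Probabilistic Programs

### 2.1 Syntax and Semantics

A *state* is a binary string $s$ of length $|s|\ge2$. One state $\bot$ of length 2 is *terminal*. A *program* assigns to each other state, in polynomial time:

- a kind: *assignment*, *probabilistic* or *nondeterministic*;
- two successors, which coincide at assignment states;
- at probabilistic states, positive rational probabilities for the two successors, summing to 1.

A control flow graph in the sense of [19] is such a program once its states are encoded as strings and its branching is made binary.

A program comes with a set of initial states, its *precondition*. An *invariant* $\mathsf{Inv}$ is a set that contains $\bot$ and the initial states and is closed under successors. A *scheduler* chooses a successor at each nondeterministic state, knowing the run so far. We write $T$ for the number of steps until $\bot$.

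For a function $f$ on states and $s\ne\bot$, let $\mathsf Pf(s)$ be the expected value of $f$ at the successor if $s$ is probabilistic, and its maximum over the successors otherwise. Define $\mathsf Qf$ in the same way with the minimum. Both operators are monotone and commute with adding constants. Moreover $\mathsf P(a-a'f)=a-a'\mathsf Qf$ for $a'\ge0$. Logarithms have base 2.

### 2.2 Fast Termination

Let $q_m(s)$ be the infimum over schedulers of the probability that the run from $s$ reaches $\bot$ within $m$ steps and visits only states of length at most $m$.

**Definition 2.1.** A program is *fast on* $\mathsf{Inv}$ if there is a $k$ such that $q_{|s|^k}(s)\ge1/2$ for all $s\in\mathsf{Inv}$. It is *fast* if it is fast on its least invariant.

**Definition 2.2.** A *time scale* on $\mathsf{Inv}$ is a nondecreasing integer function $t$ on $n\ge2$, with $t(n)\ge2n$, that has the following property. If $s\in\mathsf{Inv}$ has length at most $n$, or is a successor of such a state, then $q_{t(n)}(s)\ge1/2$.

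If the program is AST from every state of $\mathsf{Inv}$, a time scale exists. Indeed, each $n$ involves finitely many states, and the unrolling lemma of [19] gives $q_m(s)\to1$ for each of them. If the program is fast on $\mathsf{Inv}$, we can take $t(n)=n^k$ for some $k\ge2$. We write $t^{(a)}$ for the $a$-fold iterate of $t$.

**Example 2.3 (Symmetric random walk).** Consider the walk on $\mathbb Z^2$ that stops at the origin, with coordinates in unary. For $k>2$, the probability that it stops within $\|x\|^k$ steps from $x$ tends to $1-2/k$ as $\|x\|\to\infty$. From a fixed nonzero start, $\Pr[T>h]$ has order $1/\log h$ [8]. So the walk is fast, although $\mathbb E[T^\varepsilon]=\infty$ for every $\varepsilon>0$.

### 2.3 The Cost of a Certificate

A certificate is *polynomial-time* if each function of the state that it contains is computed exactly on $\mathsf{Inv}$, as a fraction in binary, by a polynomial-time algorithm. It is *polynomial-size* if these functions are computed by Boolean circuit families of polynomial size. Outputs outside $\mathsf{Inv}$ are arbitrary.

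We do not ask for $\mathsf{Inv}$ to be efficiently decidable, because that is a question about safety. A program can simulate a polynomial-space machine, quit with probability 1/2 at each step, and diverge if the machine accepts. It is fast under the precondition that the machine rejects, and any invariant supporting a termination proof decides the machine's language. Our upper bounds hold on every invariant on which the program is fast.

The statement prBPP = prP means that every promise problem solvable in bounded-error probabilistic polynomial time is solvable in deterministic polynomial time. We use two known theorems.

**Theorem 2.4 ([6]).** Suppose a deterministic polynomial-time algorithm accepts every circuit that is true on at least half of its inputs and rejects every unsatisfiable circuit. Then prBPP = prP.

**Theorem 2.5 ([9, 18, 25]).** Every language in PSPACE has a protocol of the following form. A prover and a fair public coin alternately append bits to a transcript of polynomial length, which is then tested in polynomial time. On members of the language, some prover passes the test for all coin outcomes. On non-members, every prover passes with probability at most 1/2.

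### 2.4 The Estimation Lemma

Fix integers $m,N\ge2$ and put $\gamma=1-1/N$. Let $\varphi^0$ be the indicator of $\bot$, and let
$$
\varphi^{h+1}(s)=\begin{cases}1&\text{if }s=\bot,\\ 0&\text{if }|s|>m,\\ \gamma\,\mathsf Q\varphi^h(s)&\text{otherwise.}\end{cases}
$$
Give a run the *payoff* $\gamma^T$ if $T\le h$ and all its states have length at most $m$, and the payoff 0 otherwise. By backward induction, $\varphi^h(s)$ is the least expected payoff from $s$ over all schedulers.

The recursion is a monotone $\gamma$-contraction. So $\varphi^h$ increases to a fixed point $\varphi_{m,N}$, and
$$0\le\varphi_{m,N}-\varphi^h\le e^{-h/N},\qquad \varphi_{m,N}\ge\gamma^mq_m\ge(1-m/N)\,q_m.\tag{1}$$

An *$M$-estimate* of $\varphi_{m,N}$ is a function $f$ from states to rationals in $[0,1]$ that vanishes when $|s|>m$ and is everywhere within $1/M$ of $\varphi_{m,N}$. If $s\ne\bot$ and $|s|\le m$, then $\mathsf Q\varphi_{m,N}(s)=\varphi_{m,N}(s)/\gamma\ge(1+1/N)\varphi_{m,N}(s)$. Hence every $M$-estimate satisfies
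$$\mathsf Qf(s)\ge f(s)+\frac{f(s)}N-\frac3M\qquad(s\ne\bot,\ |s|\le m).\tag{2}$$

**Lemma 2.6 (Estimation Lemma).** Some $M$-estimate of $\varphi_{m,N}$ can be evaluated with the following resources, where "polynomial" refers to $|s|+m+N+M$.

(a) For every program: polynomial space, with output of polynomial length.

(b) Without probabilistic states: polynomial time with an NP oracle.

(c) With assignment states only: polynomial time.

(d) Without nondeterministic states: polynomial time, if prBPP = prP.

(e) Without nondeterministic states: polynomial time given a random seed. For any $\ell$, at a cost also polynomial in $\ell$, all but a $2^{-\ell}$ fraction of seeds give an $M$-estimate.

*Proof.* Take $h=3NM$. By (1), $\varphi^h$ is within $1/(3M)$ of $\varphi_{m,N}$.

Choose the least $\beta$ with $2^\beta\ge3Mh$, and round the transition probabilities to multiples of $2^{-\beta}$. Each level of the recursion changes by at most $2^{-\beta}$. The resulting function $\psi$ is therefore within $2/(3M)$ of $\varphi_{m,N}$, and its values have denominator $(2^\beta N)^h$. Depth-first evaluation of the recursion proves (a).

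Without probabilistic states, $\psi(s)=0$ if some path from $s$ visits a state longer than $m$ within $h$ steps or survives $h$ steps. Otherwise $\psi(s)=\gamma^L$, where $L$ is the length of a longest path to $\bot$. These quantities are determined by NP queries, which proves (b). With only one path we obtain (c).

Without nondeterministic states, $\psi(s)=\mathbb E_\rho Y(s,\rho)$, where $Y(s,\rho)\in[0,1]$ is the payoff of the run driven by $\rho\in\{0,1\}^{\beta h}$. We can compute $Y$ in polynomial time, since the simulation stops at the first state longer than $m$. It remains to approximate $\psi$ within $1/(3M)$.

For (d), distinguishing $\psi(s)\ge(a+1)/(6M)$ from $\psi(s)\le a/(6M)$ is a prBPP problem. Run a deterministic algorithm for it on $a=0,\dots,6M$. Output $a/(6M)$ for the largest accepted $a$, or 0 if none is accepted.

For (e), let the seed consist of $R=9M^2(m+\ell+2)$ independent strings $\rho$, and output the average of $Y(s,\rho)$. There are fewer than $2^{m+1}$ states of length at most $m$. By Hoeffding's inequality, the error exceeds $1/(3M)$ at one of them with probability at most $2^{m+2}e^{-2R/(9M^2)}\le2^{-\ell}$. ∎

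## 3 Almost-Sure Termination

### 3.1 Two Complete Rules

Both existing rules start from an invariant and a *supermartingale*: a function $V:\mathsf{Inv}\to\mathbb R_{\ge0}$ that vanishes exactly at $\bot$ and satisfies $\mathsf PV\le V$ elsewhere.

> **Proof Rule 3.1: Martingale and variant [19].** To prove AST, find an invariant, a supermartingale $V$, and $U:\mathsf{Inv}\to\mathbb N$ with $U(\bot)=0$, such that:
>
> 1. $U$ decreases along every transition from an assignment or nondeterministic state;
> 2. for each $r$, $U$ is bounded on $\{V\le r\}$;
> 3. for each $r$ there is an $\varepsilon_r>0$ such that $U$ decreases with probability greater than $\varepsilon_r$ at every probabilistic state in $\{V\le r\}$.

> **Proof Rule 3.2: Supermartingale variant [20].** To prove AST, find an invariant, a supermartingale $V$, and positive nonincreasing functions $p,d$ on $(0,\infty)$, such that at each $s\ne\bot$, whatever the scheduler chooses, $V$ falls by at least $d(V(s))$ with probability at least $p(V(s))$.

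A supermartingale with enough slack serves both rules.

**Lemma 3.1.** Let $V$ be a supermartingale with finite sublevel sets. Let $D_0\le D_1\le\cdots$ be positive integers such that
$$\mathsf PV(s)\le V(s)-1/D_k\quad\text{whenever } s\ne\bot\text{ and }V(s)\le k+2.$$
Let $G$ be the continuous function with $G(0)=0$ and slope $D_k$ on $[k,k+1]$. Then $V$ satisfies Rule 3.2, and $V$ with $U=\lceil G\circ V\rceil$ satisfies Rule 3.1.

*Proof.* Fix $s\ne\bot$, and put $k=\max(0,\lfloor V(s)\rfloor-1)$ and $\delta=1/D_k$. Some successor $s'$ has $V(s')\le V(s)-\delta$. Every successor does if $s$ is not probabilistic.

We have $V(s)-\delta\ge k$, and $G$ has slope at least $D_k$ beyond $k$. Thus $G(V(s'))\le G(V(s))-1$, and so $U(s')<U(s)$. The other conditions of Rule 3.1 follow from the finiteness of the sublevel sets.

For Rule 3.2, take $d(v)=1/D_{\lceil v\rceil}$. Let $p(v)$ be the least transition probability at a probabilistic state in $\{V\le v\}$, or 1 if there is no such state. ∎

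### 3.2 Our Rule

Our rule certifies the speed of termination as well.

> **Proof Rule 3.3: Fast termination.** To prove that a program is fast, find an invariant, a real $\alpha>0$, an integer $c\ge1$, and a function $V$ with $V(\bot)=0$ such that, at all other $s\in\mathsf{Inv}$,
> $$c^{-1}(\log|s|)^\alpha\le V(s)\le c\,(\log|s|)^\alpha\qquad\text{and}\qquad \mathsf PV(s)\le V(s)-|s|^{-c}.$$

**Lemma 3.2 (Soundness).** If Rule 3.3 applies, the program is fast on $\mathsf{Inv}$. Its certificate also yields certificates for Rules 3.1 and 3.2, with polynomial-time overhead.

*Proof.* Fix $s\ne\bot$ and a scheduler, and let $X_0,X_1,\dots$ be the run. Suppose $\mathsf PV\le V-\delta$ at all non-terminal states with $V<r$. Let $\tau$ be the first time that the run is at $\bot$ or has $V\ge r$. Then $V(X_{h\wedge\tau})+\delta(h\wedge\tau)$ does not increase in expectation. Markov's inequality, applied to each summand, gives
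$$\Pr[\,T\le h\text{ and }V<r\text{ throughout}\,]\ge1-\frac{V(s)}r-\frac{V(s)}{h\delta}.\tag{3}$$

Take $r=4V(s)$ and $B=(4c^2)^{1/\alpha}$. States with $V<r$ have length at most $|s|^B$, so we may take $\delta=|s|^{-cB}$. For $h=\lceil4V(s)/\delta\rceil$, which is polynomial in $|s|$, the bound in (3) is at least 1/2.

For the second claim, apply Lemma 3.1 with $\log D_k=c\,(c(k+2))^{\lceil1/\alpha\rceil}$. Evaluating $G(V(s))$ involves polylogarithmically many slopes, each with polylogarithmically many bits. ∎

Completeness rests on the following construction, which applies to every AST program. Fix a time scale $t$ on $\mathsf{Inv}$. Put $n_0=2$ and $n_{j+1}=t(n_j)$, and let $i(s)$ be the least $j$ with $|s|\le n_j$. Note that $n_{i(s)}\le t(|s|)$.

For each $j$, let $f_j$ be *any* $2000n_j$-estimate of $\varphi_{n_j,\,20n_j}$. With $b=5/4$, define $V(\bot)=0$ and, at other states,
$$V(s)=\min_{i(s)\le j\le i(s)+2}V_j(s),\qquad\text{where }V_j=b^j(2-f_j).\tag{4}$$

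**Theorem 3.3 (Three scales suffice).** For every $s\in\mathsf{Inv}\setminus\{\bot\}$, writing $i=i(s)$,
$$b^i\le V(s)<2b^i\qquad\text{and}\qquad\mathsf PV(s)\le V(s)-\frac1{1000\,n_{i+2}}.$$

*Proof.* Call a state *$j$-near* if it lies in $\mathsf{Inv}$ and has length at most $n_j$, or is a successor of such a state. A $j$-near state $s$ has $q_{n_{j+1}}(s)\ge1/2$, and in particular $|s|\le n_{j+1}$. By (1),
$$f_{j+1}(s)\ge\frac{19}{20}\cdot\frac12-\frac1{2000}\ge\frac9{20}.$$
Consequently
$$V_{j+1}(s)\le\frac54\cdot\frac{31}{20}\,b^j=\frac{31}{16}\,b^j\qquad\text{for every $j$-near }s.\tag{5}$$

Each $V_j$ takes values in $[b^j,2b^j]$. So (5) with $j=i$ gives the bounds on $V(s)$. Since $b^3=125/64>31/16$, it also shows that no index $j\ge i+3$ could lower the minimum. Thus
$$V(s)=\min_{j\ge i(s)}V_j(s)\qquad(s\in\mathsf{Inv}\setminus\{\bot\}).\tag{6}$$

Now let $j\le i+2$ attain the minimum at $s$. The state $s$ is $j$-near, so $V_j(s)\le V_{j+1}(s)\le\frac{31}{16}b^j$. This means that $f_j(s)\ge1/16$. By (2),
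$$\mathsf Qf_j(s)\ge f_j(s)+\frac1{320n_j}-\frac3{2000n_j}\ge f_j(s)+\frac1{1000n_j}.$$

We claim that $V(s')\le V_j(s')$ for every successor $s'$ of $s$. This is clear for $s'=\bot$, and it follows from (6) if $|s'|\le n_j$. If $|s'|>n_j$, then $f_j(s')=0$. Since $s'$ is $j$-near, (5) and (6) give
$$V(s')\le V_{j+1}(s')<2b^j=V_j(s').$$

Combining the claim with the bound on $\mathsf Qf_j$, we obtain
$$\mathsf PV(s)\le\mathsf PV_j(s)=b^j\bigl(2-\mathsf Qf_j(s)\bigr)\le V(s)-\frac{b^j}{1000n_j}.$$
The theorem follows because $b^j\ge1$ and $n_j\le n_{i+2}$. ∎

**Lemma 3.4 (Completeness).** If a program is fast on $\mathsf{Inv}$, then Rule 3.3 applies with this invariant. The value $V(s)$ is computed in polynomial time from three estimates whose parameters are polynomial in $|s|$.

*Proof.* Use (4) with $t(n)=n^k$, so that $n_j=2^{k^j}$. Put $\alpha=\log b/\log k$. For $i=i(s)$ we have $k^{i-1}\le\log|s|\le k^i$, and hence $b^{i-1}\le(\log|s|)^\alpha\le b^i$. Also $n_{i+2}\le|s|^{k^3}$. Theorem 3.3 now gives the conditions of the rule with $c=k^3+10$. ∎

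**Corollary 3.5.** Consider a program without nondeterministic states.

(a) If it is fast on $\mathsf{Inv}$, it has polynomial-size certificates on $\mathsf{Inv}$ for all three rules. A polynomial-time algorithm that reads a fixed infinite random string computes such certificates with probability at least 0.99 over the string.

(b) If $t$ is any time scale on $\mathsf{Inv}$, it has certificates for Rules 3.1 and 3.2 whose circuits on states of length $n$ have size polynomial in $t^{(9)}(n)$.

*Proof.* Draw one seed for each scale $j$, using Lemma 2.6(e) with $\ell=j+8$. All the $f_j$ are estimates except with probability at most $2^{-7}$. Only three seeds are needed for states of any one length, and they can be wired into a circuit. Part (a) follows from Lemmas 3.4 and 3.2.

For (b), apply Lemma 3.1 with $D_k=1000n_{j+2}$, where $j$ is the largest integer with $b^j\le k+2$. Theorem 3.3 supplies the hypotheses. Evaluating $G(V(s))$ uses only indices $k<2b^i\le n_i$. For these, $k+2<4b^i<b^{i+7}$. So the largest scale involved is at most $n_{i+8}\le t^{(9)}(|s|)$. ∎

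### 3.3 Lower Bounds

We use only one feature of the three rules. A *descent function* is a rational-valued function $W$ on the reachable states such that:

- each probabilistic state has a successor with smaller $W$;
- at each assignment or nondeterministic state, all successors have smaller $W$.

The function $U$ of Rule 3.1 and the functions $V$ of Rules 3.2 and 3.3 are descent functions whenever they are rational-valued.

**Lemma 3.6.** Suppose some scheduler takes the run from a reachable state $s$ to a state $s'\ne s$ for all outcomes of the probabilistic choices. Then $W(s)>W(s')$ for every descent function $W$.

*Proof.* Follow this scheduler, and at each probabilistic state choose a successor with smaller $W$. The path reaches $s'$, and $W$ falls at every step. ∎

**Lemma 3.7.** There is a program, fast on the set of all states, for which two values of any descent function decide whether a given quantified Boolean formula is true.

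*Proof.* Read every string $x$ as a formula, counting malformed strings as false. The set of pairs $(x,g)$ in which the bit $g$ is the truth value of $x$ lies in PSPACE. Fix a protocol for it from Theorem 2.5. The program has an initial state $\langle x\rangle$ for each $x$, and behaves as follows.

```
⟨x⟩:    flip a fair bit g and move to ⟨x,g⟩
⟨x,g⟩:  run the protocol on (x,g), with the scheduler as prover
        if the test passes, erase g and the transcript and move to ⟨x⟩
        otherwise terminate
```

Strings that encode none of these states move to $\bot$.

In each round $g$ is wrong with probability 1/2, and the test then fails with probability at least 1/2. From any state, the rest of the current round and three further rounds terminate with probability at least $1-(3/4)^3>1/2$. So the program is fast on all states.

Let $g^*$ be the truth value of $x$. The honest prover takes $\langle x,g^*\rangle$ to $\langle x\rangle$ for all coin outcomes. By Lemma 3.6, and because $\langle x\rangle$ is probabilistic,
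$$W\langle x,g^*\rangle>W\langle x\rangle>\min_gW\langle x,g\rangle.$$
Hence $g^*$ is the bit with the larger value of $W\langle x,g\rangle$. ∎

**Lemma 3.8.** There is a fast program without probabilistic states for which a polynomial-time descent function implies P = NP, and a polynomial-size one implies NP ⊆ P/poly.

*Proof.* The initial states are the triples $\langle F_0,F_1,g\rangle$, where $g$ is a bit and the propositional formulas $F_0,F_1$ are not both satisfiable. The scheduler writes an assignment. If it satisfies $F_g$, the program moves to $\langle F_0,F_1,1-g\rangle$. Otherwise it terminates. Every run ends within two rounds, so the program is fast.

Suppose $F_g$ is satisfiable and $F_{1-g}$ is not. Lemma 3.6 gives $W\langle F_0,F_1,g\rangle>W\langle F_0,F_1,1-g\rangle$.

Given an arbitrary pair of formulas, evaluate the algorithm or circuit for $W$ on both triples and select the formula with the larger output. Resolve ties and malformed outputs arbitrarily. If exactly one formula is satisfiable, it is selected. If both are, either choice is satisfiable.

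We conclude by Selman's argument [24]. Given $F$, select between its two restrictions on the first variable, and repeat. If $F$ is satisfiable, this ends in a satisfying assignment, which we can check. ∎

**Lemma 3.9.** There is a fast program without nondeterministic states for which a polynomial-time descent function implies prBPP = prP.

*Proof.* The initial states are $\langle C\rangle$, for circuits $C$ that are true on at least half of their inputs. The program draws an input $y$ bit by bit. It terminates if $C(y)=1$, and otherwise returns to $\langle C\rangle$. It is clearly fast.

Start at $\langle C\rangle$ and choose each bit so that $W$ decreases. The resulting $y$ satisfies $C$, because otherwise one more step would return to $\langle C\rangle$ with a smaller value of $W$.

Now run this procedure on an arbitrary circuit, choosing bits arbitrarily when no decrease is found, and accept if $C(y)=1$. This algorithm meets the hypothesis of Theorem 2.4. ∎

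**Theorem 3.10 (The cost of completeness).** Fix one of Rules 3.1–3.3 and a row of Table 1. All fast programs of that row, with arbitrary preconditions, have polynomial-time (respectively, polynomial-size) certificates exactly under the condition listed.

*Proof.* Sufficiency follows from Lemmas 2.6, 3.2 and 3.4, together with Corollary 3.5. In the last two rows, the listed condition lets us replace the NP oracle or the polynomial-space computation by a polynomial-time algorithm or by polynomial-size circuits. Necessity follows from Lemmas 3.7–3.9. ∎

In the probabilistic row, polynomial-time completeness therefore holds if some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ at all large lengths [14]. Conversely, it implies NEXP ⊄ P/poly [13].

Lemmas 3.8 and 3.9 use preconditions, whereas Lemma 3.7 does not. For Rules 3.1 and 3.2, we do not determine the exact conditions in the two middle rows when programs must be fast on all states. The next example shows that derandomization is still involved.

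**Example 3.11 (Drawing a prime).** On input $1^n$, draw $y\in\{0,1\}^n$ bit by bit. Terminate if $2^n+y$ is prime, and otherwise erase $y$ and repeat. Primality is in P [5], and the prime number theorem makes this program fast on all states. It has a polynomial-time certificate for Rule 3.1 *if and only if* a prime in $[2^n,2^{n+1})$ can be found deterministically in time polynomial in $n$, the problem studied in [28].

One direction is the argument of Lemma 3.9. For the other, let $2^n+y^*$ be the prime found. Take $V=n$. Put $U=n+1-|y|$ when the bits $y$ drawn so far form a prefix of $y^*$, and $U=2n+2-|y|$ otherwise.

For Rule 3.3, the precondition in Lemma 3.9 can be removed.

**Proposition 3.12.** There is a program without nondeterministic states, fast on all states, that has a polynomial-time certificate for Rule 3.3 if and only if prBPP = prP.

*Proof.* For every circuit $C$, of description length $n$, there is an initial state $\langle C\rangle$. The program flips a bit $g$ and moves to $\langle C,g\rangle$. It then evaluates $C$ on $18n+1$ random inputs. If the majority value is $g$ it returns to $\langle C\rangle$, and otherwise it terminates. Malformed states move to $\bot$. Each round terminates with probability 1/2, so the program is fast on all states. Sufficiency follows from Theorem 3.10.

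Conversely, suppose $C$ takes the value $g^*$ on at least two thirds of its inputs. Put $v=V\langle C\rangle$ and $\delta=|\langle C\rangle|^{-c}$. Hoeffding's inequality and the supermartingale property give $V\langle C,g^*\rangle\ge(1-e^{-n})v$. The two values $V\langle C,g\rangle$ have average at most $v-\delta$. Therefore
$$V\langle C,g^*\rangle-V\langle C,1-g^*\rangle\ge2\delta-2e^{-n}v.$$
This is positive for large $n$, since $v$ is polylogarithmic in $n$. So $V$ determines $g^*$, and determining $g^*$ is complete for prBPP. ∎

### 3.4 Continuous Sampling

The construction does not depend on states being strings. Consider a program on $\mathbb R^d\cup\{\bot\}$ that moves from $x$ to $F(x,w)$. The sample $w$ is drawn afresh at each step from an arbitrary Borel distribution on a Euclidean space, and successors range over its support. Suppose $F$ is computed by at most $\kappa\ge d$ additions, subtractions, multiplications and comparisons. Read $|x|$ as $2+\lceil\|x\|_\infty\rceil$.

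**Theorem 3.13.** If such a program has a time scale $t$ on a Borel invariant, then some $V$ satisfies the conclusions of Theorem 3.3 and has the following cost. On states with $|x|\le n$, it is evaluated, using real constants, by a number of operations polynomial in $\kappa$ and $t^{(3)}(n)$.

This $V$ certifies AST: its decrease is bounded below on each sublevel set, so we can let $h$ and then $r$ tend to infinity in (3).

*Proof.* The proofs of (1), (2) and Theorem 3.3 are unchanged when $\mathsf P=\mathsf Q$ is an integral. We only have to construct estimates.

Take $h=3NM$. Let $E_{x,k}$ be the set of sample sequences of length $h$ on which the run from $x$ terminates within $k$ steps, through states of size at most $m$. Then $\varphi^h(x)$ is a convex combination of the probabilities of $E_{x,0},\dots,E_{x,h}$. The weights are $\gamma^k-\gamma^{k+1}$ for $k<h$ and $\gamma^h$ for $k=h$.

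Goldberg and Jerrum [11] show that a class with $a$ real parameters, whose membership test takes $L$ such operations, has VC dimension $O(aL)$. So the sets $E_{x,k}$ have VC dimension $O(d\kappa h)$. By the uniform convergence theorem [30], some sample of size polynomial in $d,\kappa,h,M$ approximates all their probabilities within $1/(3M)$. The average payoff over this sample is an $M$-estimate. Substitute these estimates in (4). ∎

## 4 Quantitative Termination

Lower bounds on the termination probability are proved with the rule of Chatterjee et al. [7]. We use the form with a bounded variant given in [19].

> **Proof Rule 4.1: Stochastic invariant indicators.** To prove that the program terminates from $s$ with probability at least $1-\mathsf{SI}(s)$ under every scheduler, find:
>
> 1. a function $\mathsf{SI}\ge0$ with $\mathsf P\,\mathsf{SI}\le\mathsf{SI}$ at non-terminal states;
> 2. an $\varepsilon>0$ and a bounded $\mathbb N$-valued $U$ that vanishes at $\bot$ and on $\{\mathsf{SI}\ge1\}$. At every other state, $U$ must decrease with probability greater than $\varepsilon$ if the state is probabilistic, and along every transition otherwise.

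A single application cannot always attain the exact termination probability [19], so we consider approximations. A *certificate family* provides, for all integers $m\ge2$ and $K\ge1$, a certificate for Rule 4.1 on the set of all states such that
$$\mathsf{SI}\le1-q_m+3/K.$$
We measure its cost in terms of $|s|+m+K$.

**Theorem 4.1.** Fix a row of Table 1. All programs of that row, fast or not, have polynomial-time (respectively, polynomial-size) certificate families exactly under the condition listed.

*Proof.* Put $N=Km$, let $f$ be a $6KN$-estimate of $\varphi_{m,N}$, and define
$$\mathsf{SI}=\min(1,\ 1+1/K-f).$$
By (1), $f\ge q_m-2/K$, which gives the required bound on $\mathsf{SI}$.

Where $\mathsf{SI}=1$, the first condition of the rule is trivial. At any other $s\ne\bot$ we have $f(s)>1/K$, and hence $|s|\le m$. Then (2) gives
$$\mathsf P\,\mathsf{SI}(s)\le1+1/K-\mathsf Qf(s)\le\mathsf{SI}(s)-\frac1{2KN}.$$
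Put $U=\lceil2KN\cdot\mathsf{SI}\rceil$ at these states and $U=0$ elsewhere. From each of these states, $U$ decreases along some transition, and along every transition if the state is not probabilistic. There are finitely many such states, so a suitable $\varepsilon$ exists. Lemma 2.6 now gives sufficiency.

For necessity, let the program run a decision procedure on its input, terminate if it rejects, and diverge if it accepts. According to the row, the procedure is a bounded-error algorithm, an NP verifier whose witness is written by the scheduler, or a protocol from Theorem 2.5.

On no-instances, $q_m\ge1/2$ for a polynomial $m$. With $K=20$ this gives $\mathsf{SI}\le0.65$. On yes-instances, some scheduler terminates with probability at most 1/3, so soundness of the rule forces $\mathsf{SI}\ge2/3$. One evaluation of $\mathsf{SI}$ therefore decides the instance. ∎

## 5 Discussion: Other Proof Systems

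One might hope to avoid the last row of Table 1 with a different rule, for instance one with lexicographic certificates or ghost variables. We close by showing that this is unlikely, even for finite-state programs and the trivial invariant.

A *finite program* $\mathcal G$ has state space $\{0,1\}^n$, one terminal state, and transitions given by a circuit. It is *$t$-fast* if, from every state and under every scheduler, it terminates within $t$ steps with probability at least 1/2.

A *proof system* is a language of triples $(\mathcal G,1^t,\pi)$ that lies in the polynomial hierarchy PH [26] and contains a triple only if $\mathcal G$ is AST from every state. It is *polynomially complete* for a class if every $t$-fast $\mathcal G$ in the class has a proof $\pi$ of length polynomial in $|\mathcal G|+t$. This covers any rule whose certificates are circuits and whose premises are bit-vector formulas of polynomial width with boundedly many quantifier alternations.

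**Theorem 5.1.**

(a) Finite programs without nondeterministic states have a polynomially complete proof system in coNP. Its proofs can be found in randomized polynomial time.

(b) Finite programs without probabilistic states have a polynomially complete proof system in coNP.

(c) The class of all finite programs has a polynomially complete proof system if and only if PH = PSPACE.

*Proof.* For (a), a proof is a circuit for a descent function on all states. Checking it is in coNP. It gives a path to the terminal state from every state of a finite Markov chain, which implies AST.

To find a proof, put $m=\max(2,n,t)$, $N=2m$ and $M=20N$. Draw an $M$-estimate $f$ by Lemma 2.6(e), whose cost is also polynomial in $|\mathcal G|$. By (1), $f\ge1/5$ everywhere. Then (2) gives $\mathsf Qf>f$ at all non-terminal states, so $-f$ is a descent function.

For (b), the proof is empty. The checker verifies that no path survives $t$ steps.

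For (c), $t$-fastness can be decided in polynomial space by backward induction. If PH = PSPACE, the empty proof therefore suffices again.

Conversely, take a quantified Boolean formula $x$. Build the finite program that repeats the protocol of Theorem 2.5 for the claim "$x$ is true" until the test fails, with malformed states moving to the terminal state. If $x$ is false, this program is $t$-fast for a polynomial $t$. If $x$ is true, the honest prover keeps it running forever. So $x$ is false exactly when a short proof exists, which places PSPACE inside PH. ∎

Thus a fast finite program with only one kind of choice has a termination proof that a single SAT query can check. When both kinds of choice interact, as they do in randomized distributed algorithms [10], no rule can guarantee such proofs unless PH = PSPACE.
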